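# An Elementary Proof of the 3/2 Guarantee for Scheduling Unrelated Parallel Machines

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We revisit the theorem of Sethuraman and Squillante [1, Theorem 4.1], obtained independently by Skutella [2], that randomized rounding of a convex relaxation approximates the minimum weighted completion time on unrelated machines within a factor of 3/2. In the known proof the rounding calculation is short, and most of the work goes into obtaining a polynomial-time algorithm from it. One shows that a Hessian is semidefinite, solves a quadratically constrained program approximately by a general convex programming method, and then removes the solver's error.

Our proof replaces these steps by elementary facts about one squared norm. The Cauchy–Schwarz inequality gives the theorem, for the original algorithm, with the sharper factor $\frac32-\frac1{2n}$ for $n$ jobs. The same inequality shows that the solver can be replaced by $4n^2$ rounds in which each job picks a cheapest machine, and the spare $\frac1{2n}$ pays for the error. This yields a deterministic polynomial-time 3/2-approximation whose proof uses no result from linear, convex or semidefinite programming.

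We first write down the cost of an assignment, then bound it in terms of the relaxation, and finally round. A comparison with earlier work follows the proofs.

## 2 Scheduling Problems

There are $n$ jobs, indexed by $i,k,\ell$, and $m$ machines, indexed by $j$. Job $i$ has weight $c_i\ge0$ and takes time $p_{ij}>0$ on machine $j$. The machines are *unrelated*, which includes the *identical* and *uniform* cases. The cost of a nonpreemptive schedule is its weighted sum of completion times, and OPT is the least possible cost. A *routing matrix* is a nonnegative $n\times m$ matrix $x$ whose rows sum to 1. An *assignment* is a routing matrix with entries in $\{0,1\}$.

In a schedule without idle time, a job $i$ on machine $j$ contributes $c_ip_{ij}$ to the cost. Each pair of jobs on that machine, with $k$ before $\ell$, contributes a further $c_\ell p_{kj}$, which is at least

$$a^j_{k\ell}=\min\{c_\ell p_{kj},\,c_kp_{\ell j}\}.$$

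Equality holds for all pairs at once if the jobs run in nonincreasing order of $c_i/p_{ij}$. This is the $c\mu$ rule, or Smith's rule [3]. We always use this order and denote it by $<_j$, with ties broken in a fixed way. The cost of machine $j$ under an assignment $x$ is then

$$C_j(x)=L_j(x)+\sum_{k<\ell}a^j_{k\ell}\,x_{kj}x_{\ell j},\qquad\text{where}\quad L_j(x)=\sum_i c_ip_{ij}x_{ij}. \tag{2.1}$$

We use the same formulas for fractional $x$. Throughout, dropping the machine subscript from a function means summing over machines, so $C=\sum_jC_j$ and $L=\sum_jL_j$.

No monomial of $C$ contains two entries from the same row. Hence, if each job $i$ independently goes to machine $j$ with probability $x_{ij}$, the expected cost is exactly $C(x)$.

For the same reason, $C$ is affine in each row when the other rows are fixed. Replacing the rows of a routing matrix $x$ one at a time by a best unit vector therefore gives an assignment of cost at most $C(x)$. This is the method of conditional probabilities, which we call *rounding row by row*. It takes $O(mn^2)$ operations.

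## 3 Convex Relaxations

Let $v_{ij}\in L^2[0,\infty)$ be the function equal to $p_{ij}$ on $[0,c_i/p_{ij}]$ and to zero elsewhere. Then

$$\langle v_{kj},v_{\ell j}\rangle=p_{kj}p_{\ell j}\min\{c_k/p_{kj},\,c_\ell/p_{\ell j}\}=a^j_{k\ell}.$$

Define a quadratic form and its diagonal part by

$$Q_j(x)=\Big\|\sum_i x_{ij}v_{ij}\Big\|^2=\sum_{k,\ell}a^j_{k\ell}\,x_{kj}x_{\ell j},\qquad D_j(x)=\sum_i\|x_{ij}v_{ij}\|^2=\sum_ic_ip_{ij}x_{ij}^2 .$$

As the squared norm of a linear function, $Q_j$ is convex. For every routing matrix,

$$C_j=L_j+\tfrac12(Q_j-D_j),\qquad 0\le Q_j\le nD_j\le nL_j. \tag{3.1}$$

The identity restates (2.1). The bound $Q_j\le nD_j$ is the Cauchy–Schwarz inequality $\|\sum_{i=1}^n u_i\|^2\le n\sum_{i=1}^n\|u_i\|^2$, and $D_j\le L_j$ holds because $x_{ij}^2\le x_{ij}$.

Since $a^j_{k\ell}=c_\ell p_{kj}$ when $k<_j\ell$, the relaxation of [1] reads

$$\text{(UPM)}\qquad \min\ \sum_jF_j\quad\text{s.t.}\quad F_j\ge\tfrac12\big(L_j(x)+Q_j(x)\big),\quad F_j\ge L_j(x),\quad x\text{ a routing matrix}.$$

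Let $Z^*$ be its optimal value, which is attained because the routing matrices form a compact set. An assignment has $D_j=L_j$, so it is feasible with $F_j=C_j(x)$ by (2.1) and (3.1). Thus $Z^*\le\mathrm{OPT}$.

The rest of the argument uses a single convex function,

$$G=L+\beta Q,\qquad \beta=\tfrac12\big(1-\tfrac1n\big).$$

Substituting $D_j\ge Q_j/n$ into the identity in (3.1) gives, for every routing matrix $x$,

$$C(x)\le G(x). \tag{3.2}$$

Combining the two constraints of (UPM) gives, for every feasible solution $(x,F)$,

$$G(x)=\Big(1-\frac1n\Big)\frac{L(x)+Q(x)}2+\Big(\frac12+\frac1{2n}\Big)L(x)\le\Big(\frac32-\frac1{2n}\Big)\sum_jF_j. \tag{3.3}$$

## 4 Rounding

Algorithm RR of [1] has two steps. *Step 1*: Find an optimal solution $(x^*,F^*)$ of (UPM). *Step 2*: Independently for each $i$, send job $i$ to machine $j$ with probability $x^*_{ij}$.

**Theorem 4.1.** *On identical, uniform or unrelated machines, the expected cost of Algorithm RR is at most $(\frac32-\frac1{2n})Z^*\le\frac32\,\mathrm{OPT}$. Rounding $x^*$ row by row meets the same bound deterministically.*

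*Proof.* The expected cost is $C(x^*)$, and rounding row by row costs no more. Apply (3.2) and (3.3). ∎

Approximate solutions need no separate treatment. By the same two inequalities, any feasible solution of value at most $(1+\frac1{3n-1})Z^*$ still gives the factor $\frac32$.

To obtain a polynomial-time algorithm, we do not have to solve (UPM) even approximately. By (3.2), any routing matrix with $G(x)\le\frac32Z^*$ will do, and the following iteration finds one.

*Step 1′*: Start from any assignment $x$. For $t=1,\dots,4n^2$, put $\gamma=2/(t+1)$ and compute the prices

$$\pi_{ij}=(1+\beta\gamma n)\,c_ip_{ij}+2\beta(1-\gamma)\sum_{k=1}^n a^j_{ik}x_{kj}.$$

Let $s$ assign each job $i$ to a machine of least price $\pi_{ij}$, and replace $x$ by $(1-\gamma)x+\gamma s$.

**Theorem 4.2.** *On identical, uniform or unrelated machines, Step 1′ followed by rounding row by row produces a schedule of cost at most $\frac32Z^*\le\frac32\,\mathrm{OPT}$. It uses $O(mn^3)$ arithmetic operations and comparisons, and is strongly polynomial for rational data.*

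*Proof.* Consider round $t$, which takes $x$ to $x'=(1-\gamma)x+\gamma s$. For a routing matrix $y$, put

$$M(y)=G\big((1-\gamma)x+\gamma y\big)+\beta\gamma^2\big(nL(y)-Q(y)\big).$$

When we expand $G$, the terms in $Q(y)$ cancel and leave $M(y)=G((1-\gamma)x)+\gamma\sum_{i,j}\pi_{ij}y_{ij}$. So $s$ minimizes $M$ over all routing matrices.

By (3.1) we have $0\le nL(y)-Q(y)\le nL(y)$. Together with the convexity of $G$ and the bounds $L(x^*)\le Z^*$ and $\beta\le\frac12$, this gives

$$G(x')\le M(s)\le M(x^*)\le(1-\gamma)G(x)+\gamma G(x^*)+\tfrac12\gamma^2nZ^*.$$

Let $e_t$ be the value of $G(x)-G(x^*)$ after $t$ rounds. Subtracting $G(x^*)$ and multiplying by $t(t+1)$, we obtain

$$t(t+1)\,e_t\le(t-1)t\,e_{t-1}+2nZ^*.$$

Summing over $t=1,\dots,N$ with $N=4n^2$ yields $e_N\le 2nZ^*/(N+1)\le Z^*/(2n)$. By (3.2) and (3.3), the final routing matrix satisfies

$$C(x)\le G(x)\le G(x^*)+\frac{Z^*}{2n}\le\frac32Z^*,$$

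and rounding row by row does not increase $C$.

For the running time, sort the jobs once for each machine. Since

$$\sum_ka^j_{ik}x_{kj}=c_i\sum_{k\le_j i}p_{kj}x_{kj}+p_{ij}\sum_{k>_j i}c_kx_{kj},$$

running sums give all the prices of a round in $O(mn)$ operations. After round $t$ the matrix $\frac{t(t+1)}2x$ is integral, by induction on $t$. Hence all numbers have polynomial size when the data are rational. ∎

The factor in Theorem 4.1 is exact if Step 1 may return any optimal solution. Take the standard example (see [4]) of $n$ jobs and $n$ machines with all $c_i=p_{ij}=1$. Here $Z^*=\mathrm{OPT}=n$, the matrix $x_{ij}=1/n$ is optimal for (UPM), and $C(x)=n+(n-1)/2$.

For *identical machines*, [1] also states the guarantee for the relaxation (IPM), which omits the constraints $F_j\ge L_j(x)$. In this case $L(x)=\sum_ic_ip_{i1}\le\mathrm{OPT}$ for every routing matrix, and an optimal solution of (IPM) has $\frac12(L+Q)\le\mathrm{OPT}$. So (3.2) and the identity in (3.3) prove that statement too.

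The proofs for [1] are deferred to a technical report, which we have not consulted. The closest earlier proof that we know is Skutella's [2]. Formula (2.1), the two rounding procedures and the idea of adding the two constraints come from [1, 2]. That proof discards the term $D$ in (3.1) and arrives at exactly $\frac32$. The calculation is already only a few lines long, and we do not claim to shorten it. It leaves no room for error, however, so the polynomial-time result needs a general solver for the quadratically constrained program, followed by an integrality argument to remove the error. Our simplification comes from keeping $D$. The inequality $Q\le nD$ both creates room for error and bounds the error of Step 1′, so the solver and the integrality argument are no longer needed.

The other tools are also known. The step functions of §3 are those of Cole, Correa, Gkatzelis, Mirrokni and Olver [5, Lemma 3.1], with weights and processing times exchanged. Step 1′ is a variant of the Frank–Wolfe method [6], with the usual step size and recursion (see [7]). We have adjusted the prices so that the error is proportional to $Z^*$, however large the individual $p_{ij}$ are.

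Schulz and Skutella [8] obtained $\frac32+\epsilon$ by linear programming. Ratios below $\frac32$ are known, beginning with Bansal, Srinivasan and Svensson [4]; see [9, 10] for recent bounds. These use stronger relaxations and dependent rounding, and do not analyze Algorithm RR. Among algorithms that call no solver, [5] achieves $2+\epsilon$, and Caragiannis, Gkatzelis and Vinci [11] achieve about $1.809+\epsilon$. In 2025 Kashaev [12] reported the latter as the best known combinatorial guarantee. We have not found Theorem 4.2 in the literature.
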